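# Bandit Learning under Unknown Herding with Logarithmically Many Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit problem in which rewards are hidden and the learner sees only ratings, which are biased by the average rating on display. Earlier regret guarantees require this bias to be known and contractive, or to be linear. Here it is an unknown smooth monotone function, of any strength and with any number of equilibria. We ask how often the learner must intervene on the display in order to learn as fast as it would from unbiased ratings. The answer is $\Theta(\ln T)$ times per arm over $T$ rounds. It suffices to show a perfect score to the first $O(\ln T)$ users of each arm and the true average to all later users. With this display rule, our algorithm has regret $O(\sum_k \ln T/\Delta_k)$, and $O(\sqrt{KT\ln T})$ in the worst case, where $\Delta_k$ are the gaps of the $K$ arms. Conversely, $B$ adaptive interventions per arm leave regret $\Omega(Te^{-5B})$. The customary remedy, hiding the history to collect unbiased ratings, leaves regret $\Omega(T/B^2)$ and so needs polynomially many interventions. Deliberately biasing a few users is therefore exponentially cheaper than debiasing them.

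## 1 Introduction

A bandit learner repeatedly chooses among arms of unknown quality. Its *regret* is the reward it loses relative to always playing the best arm. With $K$ arms, $T$ rounds and unbiased observations, the optimal regret grows like $\ln T$ on a fixed instance and like $\sqrt{KT}$ in the worst case [2, 3, 12].

A platform that learns from ratings does not have unbiased observations. Users see the current score of an item before rating it, and their ratings move toward that score [13, 16]. The new ratings then enter the score. When this feedback loop is strong, one item can settle at several different scores, depending on the luck of its first ratings [11].

Tang and Ho [19] formulated this as a bandit problem. In their *avg-herding* model, an arm of quality $\theta$ and average $\rho$ receives positive feedback with probability $F(\theta,\rho)$. They obtain sublinear regret when $F$ is known and is a contraction in $\rho$, which rules out multiple equilibria. They leave the non-contractive case open. After proving that a second model, *beta-herding*, is unlearnable, they ask how little a platform can alter its display and still learn. As a first example, they hide the history from $T^\alpha$ users.

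In this paper, we answer the intervention question for avg-herding, with $F$ neither known nor contractive. Our algorithm, Anchor-UCB, displays the score $1$ to the first $O(\ln T)$ users of each arm and never intervenes again. No rating is added, removed or reweighted. Its regret has the same order as that of UCB with unbiased feedback (Theorem 4.5). The number of interventions does not depend on the gaps between the arms.

So few rounds cannot distinguish arms whose qualities differ by $T^{-1/2}$. Their purpose is to make the later rounds informative. After the anchor is released, each average descends toward the *largest* equilibrium of its arm, and this equilibrium is monotone in quality. On the way down, similar arms pass through the same scores. At a common score they face the same bias, so they can be compared without knowing what that bias is.

We then show that the logarithm is necessary. With $B$ interventions per arm, every algorithm has worst-case regret $\Omega(Te^{-5B})$ (Theorem 5.1). If the interventions can only hide the history, the regret is $\Omega(T/B^2)$, so near-$\sqrt T$ regret takes at least $T^{1/4-o(1)}$ of them (Theorem 5.3). Polynomially many interventions are also needed if the smoothness assumption is dropped, or under beta-herding.

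## 2 Related Work

Three lines of work are relevant.

**Bandits with biased feedback.** The closest work is [19]. For a known $F$ with slope at most $1-\lambda$, it bounds the regret by $O\big(\sum_k\Delta_k(\ln T/\Delta_k^2)^{\max\{1,1/(2\lambda)\}}\big)$ without interventions. Xu et al. [21] study contextual bandits in which herding is linear with an unknown weight. Faw et al. [6] study a bias that evolves with the learner's past selections. Our bias is nonparametric and can lock an arm into a wrong score permanently.

**Interventions against herding.** A standard remedy is to have some users act independently. Examples include Sgroi's "guinea pigs" [18], the revealers of Peres et al. [17], and the stubborn agents of Haddadan and Gao [7]. Lederrey and West [13] propose hiding ratings until enough have accumulated. Selective disclosure is also used to induce exploration [9, 10], and Ma et al. [14] study how a prior in the displayed score affects fairness and efficiency. We compare interventions by the regret they allow, and find an exponential gap between hiding and anchoring.

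**Urn processes and stochastic approximation.** The feedback of one arm is a generalized Pólya urn [8], the usual model of lock-in [1]. We use the ODE method [4] and linearization along a deterministic path, which is related to [20]. We also use the classical bounded-distortion estimate of one-dimensional dynamics. The monotonicity of extreme equilibria is familiar from comparative statics [15], and optimistic initial values are familiar from reinforcement learning [5]. The bounds in [20] concern the domain of attraction of a fixed stable equilibrium. We need estimates that stay uniform as equilibria appear, merge and vanish.

## 3 Problem Setting

There are $K$ arms and $T$ rounds, with $2\le K\le T$. Arm $k$ has unknown quality $\theta_k\in[0,1]$, which is the mean of its unobserved reward. Write $\theta^*=\max_k\theta_k$ and $\Delta_k=\theta^*-\theta_k$. Feedback is binary. Let $\rho_{k,n}$ be the average of the first $n$ feedback instances of arm $k$, with $\rho_{k,0}=0$.

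In each round the learner selects an arm $k$, say with $n$ earlier plays, and takes one of two actions.

- It *displays* a score $y\in[0,1]$. The feedback is then positive with probability $\mathsf{Feedback}(\theta_k,y,n)$.
- It *hides* the history. As in [19], the feedback is then positive with probability $\theta_k$.

A round is an *intervention* unless the learner displays $y=\rho_{k,n}$. All feedback enters the average. An algorithm has *budget* $B$ if it makes at most $B$ interventions on each arm. Algorithms may be adaptive and randomized.

### User feedback models

Fix $\sigma\in(0,1)$ and $M\ge1$. The class $\mathcal I(\sigma,M)$ consists of the instances for which some $F:[0,1]^2\to[0,1]$ satisfies the following.

**A1.** $F(\theta,y)$ is non-decreasing in $y$, and $F(\theta',y)-F(\theta,y)\ge\sigma(\theta'-\theta)$ for $\theta'\ge\theta$.

**A2.** $\partial_yF(\theta,y)$ exists and is $M$-Lipschitz in $y$.

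**A3.** $F(\theta^*,1)\le1-\sigma$.

**A4.** $\sum_{n\ge0}\sup_{\theta,y}|\mathsf{Feedback}(\theta,y,n)-F(\theta,y)|^2\le M$.

The learner knows neither $\mathsf{Feedback}$ nor $F$. Avg-herding is the case $\mathsf{Feedback}=F$, and A4 allows some dependence on the count as well. The sensitivity condition in A1 is also used in [19, Lemma B.3]. A2 is stronger than the differentiability assumed there, and Theorem 5.3 shows that differentiability alone is not enough. A3 says that a perfect score does not silence every negative rating. It follows from A1, with $\sigma(1-\theta^*)$ in place of $\sigma$, whenever $\theta^*<1$.

**Example 1.** *For $\theta^*<1$, each of the following is covered for suitable $\sigma$ and $M$.*

- *Linear herding: $F=\alpha\theta+(1-\alpha)y$ with $\alpha\in(0,1]$.*
- *Logistic herding: $F=1/(1+e^{-a(\theta-1/2)-b(y-1/2)})$ with $a>0$ and $b\ge0$. For $b>4$ and $\theta$ near $1/2$, there are two stable equilibria.*
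- *A population in which a fraction $\alpha>0$ is unbiased and the rest follow the beta-herding rule $(\mu\theta+ny)/(\mu+n)$, with $\mu>0$.*

### Regret notions

If $I_t$ is the arm played in round $t$, the expected regret is
$$\mathbb E[R(T)]=\mathbb E\Big[\sum_{t=1}^T\Delta_{I_t}\Big].$$
Let $R^*(B)$ be the minimax expected regret over $\mathcal I(\sigma,M)$ among algorithms with budget $B$. Throughout, $c$ and $C$ are positive constants that depend only on $\sigma$ and $M$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 4 Bandits with Anchored Feedback

We first describe the feedback of one arm after anchoring, and then build the algorithm. Complete proofs are in Appendix B. In this section $B\ge C_0\ln T$ is an integer, where $C_0=C_0(\sigma,M)$ is sufficiently large, and
$$\epsilon_n=\sqrt{B/n}.$$

### 4.1 Stochastic process of anchored feedback

Consider an arm of quality $\theta\le\theta^*$. Its first $B$ users see the score $1$, and later users see the true average $\rho_n$. Let $r(\theta)$ be the largest solution of $F(\theta,r)=r$.

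On the time scale $\ln n$, the average approximately follows the equation $\dot x=F(\theta,x)-x$. Let $\Phi_\theta(x)$ be the solution at time $\ln 2$, started from $x$. This single map describes every doubling of the count.

**Lemma 4.1.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-T^{-2}$ on which*
$$|\rho_{2n}-\Phi_\theta(\rho_n)|\le\epsilon_n/16\qquad\text{for all }B\le n\le T/2.$$

On the same event, the average falls below the largest equilibrium only where it is pushed back at a definite rate.

**Lemma 4.2.** *On $\mathcal G$, for every $B\le n\le T$ with $\rho_n<r(\theta)$,*
$$F(\theta,\rho_n)-\rho_n\ge(r(\theta)-\rho_n)/8.$$

No stability is assumed here. The graph of $F(\theta,\cdot)$ may merely touch the diagonal at $r(\theta)$, so that an arbitrarily small overshoot would be carried down to a distant equilibrium.

*Proof Sketch.* The noise at count $n$ has order $n^{-1/2}$. As long as the path meets no strong contraction, its speed decays no faster than $n^{-1/4}$. The noise is then too small to carry it across an equilibrium. If the path does meet strong contraction at low speed, A2 forces a stable equilibrium nearby, with a basin of constant width. □

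Finally, the average descends on a nearly deterministic schedule.

**Theorem 4.3.** *There are deterministic levels $\ell_n(\theta)\in[r(\theta),1]$, non-decreasing in $\theta$, with the following property. For $B\le n\le T/2$ and $\delta\in(0,1]$, let $\mathcal E(n,\delta)$ be the event that*
$$\rho_{2n}-\delta\le\ell_n(\theta)\le\rho_n+\delta$$
*and*
$$\max\{\rho_m,r(\theta)\}\ge\ell_n(\theta)-\delta\qquad\text{for all }B\le m\le n.$$
*Then $\mathbb P(\mathcal G\setminus\mathcal E(n,\delta))\le C(\epsilon_n/\delta)^4$.*

The tail bound is only polynomial because of equilibria with slope near $1/2$, where drift and noise decay at almost the same rate. We therefore use Theorem 4.3 only to bound the expected time needed to discard a bad arm. The protection of the best arm rests on Lemmas 4.1 and 4.2.

### 4.2 Designing the bandit algorithm

Lemma 4.1 suggests a comparison that needs no knowledge of $F$. If one arm starts no higher than another, and ends clearly higher after each has doubled its count, then it is the better arm.

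**Definition 4.4.** *Arm $j$ is overtaken if, for some arm $i$ and some $m,m'\ge B$, the feedback observed so far satisfies*
$$\rho_{i,m}\le\rho_{j,m'}\qquad\text{and}\qquad\rho_{i,2m}>\rho_{j,2m'}+\epsilon_m+\epsilon_{m'}.$$

Arms that never share a score are handled by an optimistic index. Its middle term compensates an arm that is recovering from an overshoot.

> **Algorithm 1** Anchor-UCB
>
> **Input:** $B$.
>
> **Display rule:** show the score $1$ to the first $B$ users of each arm, and the true average to its later users.
>
> **Initialization:** play each arm $2B$ times.
>
> **Repeat:**
> 1. Let $S$ be the set of arms that are not overtaken, or all arms if that set is empty.
> 2. For each $k\in S$, write its current count as $2n$ and set
> $$\mathsf{UCB}_k=\rho_{k,2n}+15\max\{\rho_{k,2n}-\rho_{k,n},0\}+\epsilon_n.$$
> 3. Choose $k\in S$ with the largest index, and play it until its count has doubled.
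>
> Stop as soon as $T$ rounds have been played.

**Theorem 4.5.** *Let $B\ge C_0\ln T$. Anchor-UCB has budget $B$, and on every instance in $\mathcal I(\sigma,M)$,*
$$\mathbb E[R(T)]\le C\sum_{k:\Delta_k>0}\frac{B}{\Delta_k}\qquad\text{and}\qquad\mathbb E[R(T)]\le C\sqrt{BKT}.$$

With $B=\lceil C_0\ln T\rceil$, the bounds are $O(\sum_k\ln T/\Delta_k)$ and $O(\sqrt{KT\ln T})$. The first order cannot be improved even with unbiased feedback [12].

The parameters $\sigma$ and $M$ enter the algorithm only through $B$. Any choice with $B/\ln T\to\infty$ gives one algorithm that satisfies the theorem on every class $\mathcal I(\sigma,M)$ once $T$ is large.

Hiding also gives logarithmic regret on a fixed instance, if one spends about $\ln T/\Delta_k^2$ interventions on arm $k$. That cost grows without bound as the gaps shrink, whereas the cost of anchoring does not change.

## 5 Limits of Designing Information Structures

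We now show that the budget in Theorem 4.5 has the optimal order, and examine which parts of the setting it depends on. Complete proofs are in Appendix C.

### 5.1 The impossibility result

**Theorem 5.1.** *For every algorithm with budget $B\ge0$, there is an avg-herding instance in $\mathcal I(1/32,16)$ on which*
$$\mathbb E[R(T)]\ge\tfrac1{32}\,Te^{-5(B+1)}.$$

*Proof Sketch.* With probability $e^{-O(B+1)}$, every intervention is unlucky, so that one arm stays at a low score and another at a high score. Two feedback functions that rank these arms in opposite orders then explain the remaining data equally well. □

Combining the upper and lower bounds gives the trade-off at every budget.

**Corollary 5.2.** *For $\sigma\le1/32$, $M\ge16$ and every $B\ge0$,*
$$c\big(\sqrt{KT}+Te^{-5B}\big)\le R^*(B)\le C\big(\sqrt{KT\ln T}+\sqrt K\,Te^{-cB}\big).$$

For fixed $K$, sublinear minimax regret is thus possible exactly when $B\to\infty$. Any polynomial improvement over linear regret needs $B=\Omega(\ln T)$, and $O(\ln T)$ already gives near-$\sqrt T$ regret.

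### 5.2 When polynomially many interventions are needed

**Theorem 5.3.** *There is an absolute constant $c>0$ such that $\mathbb E[R(T)]\ge cT/(B+1)^2$ in each of the following cases.*

*(i) For every algorithm with budget $B$ whose interventions only hide the history, on some avg-herding instance in $\mathcal I(1/32,16)$.*

*(ii) For every algorithm with budget $B$, on some avg-herding instance that satisfies A1 and A3 with $\sigma=1/32$, and whose $F$ is continuously differentiable and $3$-Lipschitz in $y$.*

Hiding is expensive because it moves the average toward $\theta$, which may be a tipping point of the dynamics. Part (ii) shows that uniform control of the slope's variation, as in A2, is essential.

Pure beta-herding satisfies A4 with $F(\theta,y)=y$, so it is the boundary case $\sigma=0$. There, no choice of display is cheap.

**Proposition 5.4.** *Let $\mathsf{Feedback}(\theta,y,n)=(\mu\theta+ny)/(\mu+n)$ with $\mu>0$ known. For every algorithm with budget $B$, there are qualities for which*
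$$\mathbb E[R(T)]\ge\frac{T}{20\sqrt{B+1+\mu\ln(1+T/\mu)}}.$$

Near-$\sqrt T$ regret therefore needs nearly $T$ interventions under beta-herding. By Example 1, any fixed fraction of unbiased users reduces this to $O(\ln T)$ per arm, provided $\theta^*$ is bounded away from $1$.

## 6 Discussion on the Applications

A platform may be unwilling or forbidden to show a score that its ratings do not support. It can instead publish the prior-weighted score $(B+\text{number of positive ratings})/(B+n)$ and disclose the formula. This changes every display, but the regret bounds of Theorem 4.5 still hold. To see this, count the prior as the first $B$ ratings. In Appendix B, set $z_B=\rho_B=1$ and $\xi_i=0$ for $i\le B$. Then $v_B\ge\sigma$, so only the second case of Lemma B.1 occurs, and the rest is unchanged.

Both designs assume that one feedback function governs all arms, and that this function describes users under the chosen design. Our constants are not optimized and grow exponentially with $M$. The results identify the right order of the budget rather than a value to use in practice.

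## 7 Conclusion and Future Work

Under unknown smooth herding, $\Theta(\ln T)$ interventions per arm are necessary and sufficient to recover the regret rates of unbiased bandits. A non-adaptive anchor attains this order, and no adaptive use of hiding does.

The sharp constant in the budget and the exact exponent for hiding remain open. So does the case in which users react to a full histogram of ratings, where the paths of different arms need not pass through common states.

## A Useful Lemmas

By the mean value theorem, $\partial_yF(\theta,\cdot)\le1$ at some point. Hence $0\le\partial_yF\le L:=M+1$ everywhere.

**Lemma A.1.** *Let $X_i\in\{0,1\}$ be adapted and $p_i$ predictable. Suppose that $|\mathbb E[X_i\mid\mathcal F_{i-1}]-p_i|\le b_i$ for constants $b_i$ with $\sum b_i^2\le M$. For deterministic weights $\alpha=(\alpha_1,\dots,\alpha_n)$ and $s\ge2\sqrt M$,*
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}\alpha_i(X_i-p_i)\Big|>s\|\alpha\|_2\Big)\le2e^{-s^2/2}.$$

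*Proof.* By Cauchy–Schwarz, the conditional means contribute at most $\sqrt M\|\alpha\|_2\le s\|\alpha\|_2/2$. The remainder is a martingale whose increments have conditional ranges of length $|\alpha_i|$. Apply the maximal Azuma–Hoeffding inequality at level $s\|\alpha\|_2/2$. □

**Lemma A.2.** *Let $\Lambda=2^M$ and $h(x)=F(\theta,x)-x$.*

*(i) $0\le\Phi_\theta(x')-\Phi_\theta(x)\le\Lambda(x'-x)$ for $x\le x'$.*

*(ii) $\Phi_{\theta'}(x)-\Phi_\theta(x)\ge\sigma(\theta'-\theta)/2$ for $\theta\le\theta'$.*

*(iii) $\Phi_\theta(x)-x$ has the sign of $h(x)$, and its absolute value is at least $|h(x)|/2$.*

*Proof.* The flow preserves $[0,1]$, and $-1\le h'\le M$. Uniqueness and Grönwall's inequality give (i).

For (ii), the difference $D$ of the two solutions is non-negative by the comparison principle. By A1, $\dot D\ge\sigma(\theta'-\theta)-D$. Integrate up to time $\ln2$.

For (iii), integrate the identity $\dot x(t)=h(x(0))\exp\int_0^th'(x(u))\,du$, in which the exponential is at least $e^{-t}$. □

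## B Proofs in Bandits with Anchored Feedback

In B.1–B.4 we fix an arm and write $f=F(\theta,\cdot)$, $r=r(\theta)$ and $d(x)=x-f(x)$. Then $-M\le d'\le1$. By A1 and A3, $d(1)\ge\sigma$, so $d>0$ on $(r,1]$. The constant $C_0$ is chosen last, so $B$ may be assumed to exceed any given constant.

### B.1 The deterministic path

For $n\ge B$, define
$$z_B=f(1),\qquad z_{n+1}=\frac{nz_n+f(z_n)}{n+1}=z_n-\frac{d(z_n)}{n+1}.$$
The update is monotone in $z_n$ and in $\theta$, and it fixes $r$. Since $z_B\ge f(r)=r$, the sequence $z_n$ stays in $[r,1]$. It is non-increasing in $n$ and non-decreasing in $\theta$. Put
$$v_n=d(z_n),\qquad a_n=d'(z_n),\qquad \Pi_n=\prod_{k=B}^{n-1}\Big(1-\frac{a_k}{k+1}\Big),$$
$$Q_n=\frac1B+\sum_{k=B+1}^n\frac1{(k\Pi_k)^2},\qquad w_n=\Pi_n\sqrt{BQ_n}.$$
Here $v_n$ is the speed of the path, and $w_n/\sqrt B$ is the scale of the fluctuations around it.

Let $c_0=1/(128M)$. Let $\tau$ be the first $n\ge B$ with $a_n\ge1/4$ and $v_n\le c_0$, and let $\tau=\infty$ if there is none.

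**Lemma B.1.** *There is a constant $c_2>0$ such that the following hold.*

*(a) $v_n\asymp v_B\Pi_n$, and $\Pi_k\asymp\Pi_n$ for $n\le k\le2n$.*

*(b) If $\tau<\infty$, then $d'\ge1/8$ on $[r-\frac1{16M},z_\tau]\cap[0,1]$.*

*(c) If $n<\tau$, then $v_n\ge c_2(B/n)^{1/4}$ and $w_n\le Cv_n$.*

*(d) For all $n\ge B$ and $\gamma\in(0,1/4]$,*
$$w_n\le C\gamma^{-1/2}\big(v_n+(B/n)^{1/2-\gamma}\big).$$

*Proof.* (a) By the mean value theorem, $v_{k+1}=v_k(1-s_k/(k+1))$, where $s_k$ is a value of $d'$ on $[z_{k+1},z_k]$. Thus $|s_k-a_k|\le M/(k+1)$. For $B\ge2M$, all factors lie in $[1/2,3/2]$. The logarithms of $\prod_k(1-s_k/(k+1))$ and $\Pi_n$ therefore differ by at most $\sum_{k\ge B}2M/(k+1)^2\le1$. For $n\le k\le2n$, the bounds on $d'$ give $1/2\le\Pi_k/\Pi_n\le e^M$.

(b) By A2, $d'\ge1/8$ within distance $1/(8M)$ of $z_\tau$. If $z_\tau-\frac1{16M}>r$, then $d(z_\tau-\frac1{16M})\le c_0-\frac1{128M}=0$, which contradicts $d>0$ on $(r,1]$. So $z_\tau-r\le\frac1{16M}$, and (b) follows.

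We record a consequence for $\tau<\infty$. Let $\lambda=d'(r)$. For $k\ge\tau$, part (b) gives $|a_k-\lambda|\le M(z_k-r)\le8Mv_k$. The sum $\sum_{k\ge\tau}v_k/(k+1)$ telescopes to at most $z_\tau-r$. Hence $\sum_{k\ge\tau}|a_k-\lambda|/(k+1)\le1/2$, and
$$\Pi_k\asymp\Pi_\tau(\tau/k)^\lambda\qquad(k\ge\tau).\tag{1}$$

For (c) and (d), let $c_1=\frac1{16}\min\{\sigma,\frac1{16M}\}$, so that $c_1\le c_0/2$.

*Case 1: $v_B<c_1$.* We have $v_B=f(1)-f(z_B)=\int_{z_B}^1f'$, with $f'\ge0$ and $1-z_B\ge\sigma$. If $f'(z_B)>1/8$, then $f'\ge1/16$ on $[z_B,z_B+16c_1]$, which would give $v_B\ge c_1$. Therefore $a_B\ge7/8$.

It follows that $\tau=B$ and $\lambda\ge7/8-1/16>3/4$. Part (c) is vacuous. By (1), $BQ_n\le C(n/B)^{2\lambda-1}$, so $w_n^2\le CB/n$. This implies (d).

*Case 2: $v_B\ge c_1$.* Now $\Pi_n\asymp v_n$ by (a). Fix a finite $n\le\tau$. Let $k$ be the largest index in $[B,n]$ such that $k=B$ or $v_{k-1}>c_0$. Then $v_k\ge c_1$. For $k\le i<n$ we have $v_i\le c_0$ and $i<\tau$, so $a_i<1/4$. Using $1-x/4\ge(1-x)^{1/4}$, we get $\Pi_n/\Pi_k\ge(k/n)^{1/4}$. Hence $v_n\ge c_2(B/n)^{1/4}$.

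Let $u_k=\Pi_k\sqrt{k/B}$. Then
$$BQ_n=1+\sum_{k=B+1}^n\frac1{ku_k^2},\qquad u_k\ge c(k/B)^{1/4}\quad(k\le\tau).$$
For $n\le\tau$ this gives $BQ_n\le C$ and $w_n\le Cv_n$. That proves (c), and also (d) for these $n$.

For $n>\tau$, put $g_k=u_k(B/k)^\gamma$. We have $g_k\ge c$ for $k\le\tau$. On $[\tau,n]$, equation (1) shows that $g_k$ is within constant factors of a multiple of a power of $k$, which is a monotone function. So $g_k\ge c\min\{g_\tau,g_n\}$ there. Thus $g_k\ge c\min\{1,g_n\}$ on all of $[B,n]$, and
$$BQ_n\le1+C\max\{1,g_n^{-2}\}\sum_{k>B}\frac{(B/k)^{2\gamma}}k\le\frac C\gamma\max\{1,g_n^{-2}\}.$$
Since $\Pi_n\asymp v_n$ and $\Pi_n/g_n=(B/n)^{1/2-\gamma}$, this is (d). □

Taking $\gamma=1/4$ and using $\sum_{n\ge B}v_n/(n+1)\le1$, we obtain
$$\sup_{n\ge B}w_n\le C,\qquad\sum_{n\ge B}\frac{w_n}n\le C.\tag{2}$$

### B.2 Proof of Lemma 4.1

The display of an arm depends only on its own history, so we may generate its feedback $X_1,\dots,X_T$ in advance. Let $\xi_i=X_i-f(1)$ for $i\le B$, and $\xi_i=X_i-f(\rho_{i-1})$ for $i>B$. Define
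$$W_n=\frac1B\sum_{i\le B}\xi_i+\sum_{i=B+1}^n\frac{\xi_i}{i\Pi_i},\qquad W_n^*=\max_{B\le k\le n}|W_k|.$$
The squared weights in $W_n$ sum to $Q_n$. For a small constant $\eta=\eta(\sigma,M)$, let $\mathcal G$ be the event that
$$\Big|\sum_{i\le n}\xi_i\Big|\le\eta\sqrt{Bn}\quad\text{and}\quad W_n^*\le\eta\sqrt{BQ_n}\qquad\text{for all }B\le n\le T.$$
By A4 and Lemma A.1, $\mathbb P(\mathcal G^c)\le4Te^{-\eta^2B/2}\le T^{-2}$ when $C_0$ is large.

Fix $n$. Let $x(u)$ be the solution of the differential equation at time $\ln(u/n)$, started from $\rho_n$. Then $(ux(u))'=f(x(u))$, and $|x'(u)|\le1/n$ for $u\ge n$. For integers $m\in[n,2n]$,
$$m\rho_m=n\rho_n+\sum_{k=n}^{m-1}\big(f(\rho_k)+\xi_{k+1}\big),\qquad mx(m)=n\rho_n+\int_n^mf(x(u))\,du.$$
On $\mathcal G$, subtracting gives
$$|\rho_m-x(m)|\le\frac Ln\sum_{k=n}^{m-1}|\rho_k-x(k)|+\frac{L+3\eta\sqrt{Bn}}n.$$
By the discrete Grönwall inequality and $1/n\le\epsilon_n/B$,
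$$|\rho_{2n}-\Phi_\theta(\rho_n)|\le e^L(L/B+3\eta)\epsilon_n.$$
This is at most $\epsilon_n/16$ for small $\eta$ and large $C_0$. □

### B.3 Proof of Lemma 4.2

Let $D_n=\rho_n-z_n$. We first show by induction that, on $\mathcal G$,
$$|D_n|\le2\Pi_nW_n^*\le2\eta w_n\qquad(B\le n\le T).\tag{3}$$
The second inequality follows from the definition of $\mathcal G$. The first holds at $n=B$ because $D_B=W_B$. By A2,
$$D_{k+1}=\Big(1-\frac{a_k}{k+1}\Big)D_k+\frac{\xi_{k+1}+\zeta_k}{k+1},\qquad|\zeta_k|\le\frac M2D_k^2.$$
Divide by $\Pi_{k+1}$ and sum. Since $(k+1)\Pi_{k+1}\ge k\Pi_k$, the induction hypothesis gives
$$\Big|\frac{D_n}{\Pi_n}-W_n\Big|\le\frac M2\sum_{k=B}^{n-1}\frac{D_k^2}{k\Pi_k}\le2M\eta W_n^*\sum_{k\ge B}\frac{w_k}k.$$
By (2), this is at most $W_n^*$ for small $\eta$. That proves (3).

Suppose $n<\tau$. For small $\eta$, Lemma B.1(c) and (3) give $|D_n|\le v_n$. Also $v_n\le z_n-r$, because $d'\le1$. So $\rho_n\ge r$, and there is nothing to prove.

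Suppose $n\ge\tau$. For small $\eta$, (2) and (3) give $\rho_n\ge r-\frac1{16M}$. If $\rho_n<r$, then Lemma B.1(b) gives $-d(\rho_n)\ge(r-\rho_n)/8$. □

### B.4 Proof of Theorem 4.3

Set $\ell_n=(z_n+z_{2n})/2$. It lies in $[r,1]$ and is non-decreasing in $\theta$. By Lemma B.1(a), $v_k\asymp v_n$ on $[n,2n]$. Since $z_n-z_{2n}=\sum_{k=n}^{2n-1}v_k/(k+1)$, there is a constant $\kappa\in(0,1]$ with
$$z_{2n}+\kappa v_{2n}\le\ell_n\le z_n-\kappa v_n.\tag{4}$$

Let $t=(\delta/\epsilon_n)^2$, so that $t\le n/B$. We may assume that $t$ exceeds a large constant, since otherwise the claim is trivial. Choose
$$\gamma=\frac{\ln t}{4\ln(n/B)}\in(0,1/4],\qquad\beta=(B/n)^{1/2-\gamma}=\delta t^{-1/4}.$$
Then $\gamma B\ge(C_0/4)\ln t$. Fix a small constant $s$. By Lemma A.1, for large $C_0$, the inequality $W_{2n}^*\le s\sqrt{\gamma BQ_{2n}}$ fails with probability at most
$$2e^{-s^2\gamma B/2}\le2t^{-2}=2(\epsilon_n/\delta)^4.$$
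It remains to show that this inequality and $\mathcal G$ imply $\mathcal E(n,\delta)$. By (3) and Lemma B.1(a) and (d), for $B\le m\le2n$,
$$|D_m|\le2s\sqrt\gamma\,w_{2n}\frac{\Pi_m}{\Pi_{2n}}\le Cs(v_n+\beta)\frac{\Pi_m}{\Pi_n}.\tag{5}$$

*Case 1: $v_n\ge c_2\beta$.* By (5) and Lemma B.1(a), $|D_m|\le Csv_m\le\kappa v_m$ for small $s$. Then (4) gives $\rho_{2n}\le\ell_n$. The map $x\mapsto x-\kappa d(x)$ is non-decreasing, so for $B\le m\le n$,
$$\rho_m\ge z_m-\kappa v_m\ge z_n-\kappa v_n\ge\ell_n.$$

*Case 2: $v_n<c_2\beta$.* Since $\beta\le(B/n)^{1/4}$, Lemma B.1(c) forces $n\ge\tau$. Part (b) then gives $z_n-r\le8v_n\le C\beta$. By (5), $|D_n|$ and $|D_{2n}|$ are at most $C\beta$. So $\rho_n$, $\rho_{2n}$, $\ell_n$ and $r$ are all within $C\beta$ of one another. Finally, $C\beta\le\delta$ because $t$ is large.

In both cases $\mathcal E(n,\delta)$ holds. □

### B.5 Proof of Theorem 4.5

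Let $\mathcal G_{\rm all}$ be the event that $\mathcal G$ holds for every arm. It fails with probability at most $K/T^2\le1/T$. In Steps 1–3 we work on $\mathcal G_{\rm all}$. Denote a best arm by $*$, and write $\Phi_k=\Phi_{\theta_k}$.

**Step 1: the best arm is never overtaken.** If $\rho_{i,m}\le\rho_{*,m'}$, then Lemmas 4.1 and A.2 give
$$\rho_{i,2m}\le\Phi_*(\rho_{*,m'})+\epsilon_m/16\le\rho_{*,2m'}+(\epsilon_m+\epsilon_{m'})/16.$$

**Step 2: its index is optimistic.** We claim that when the best arm has count $2m$,
$$\mathsf{UCB}_*\ge\max\{\rho_{*,2m},\ \Phi_*(\rho_{*,m}),\ r(\theta^*)\}.\tag{6}$$
The first bound is immediate, and the second follows from Lemma 4.1. For the third, write $p=\rho_{*,m}$. If $p\ge r(\theta^*)$, then $\Phi_*(p)\ge r(\theta^*)$. Otherwise Lemmas 4.1, A.2(iii) and 4.2 give
$$\mathsf{UCB}_*\ge p+16(\rho_{*,2m}-p)+\epsilon_m\ge p+16(\Phi_*(p)-p)\ge p+8(F(\theta^*,p)-p)\ge r(\theta^*).$$

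**Step 3: a suboptimal arm stops.** Fix $j$ with $\Delta_j>0$, and let $\delta=\sigma\Delta_j/(4\Lambda+70)$. Take $n=2^iB$ with $\epsilon_n\le\delta$ and $4n\le T$. Suppose that $\mathcal E(n,\delta)$ holds for arms $*$ and $j$, and that $\mathcal E(2n,\delta)$ holds for arm $j$. We show that $j$ is never chosen when its count is $4n$.

Put $x=\rho_{j,2n}$ and $\ell=\ell_n(\theta^*)$. The three events and the monotonicity of $\ell_n$ give
$$x\le\ell+\delta,\qquad\rho_{*,n}\ge\ell-\delta\ge x-2\delta,\qquad\rho_{j,4n}\le x+2\delta.$$
By Lemmas 4.1 and A.2(ii), the index of $j$ at count $4n$ satisfies
$$\rho_{j,4n}\le\mathsf{UCB}_j\le\Phi_j(x)+32\delta\le\Phi_*(x)-(2\Lambda+3)\delta.\tag{7}$$
Let $2m$ be the current count of the best arm. Since $m/n$ is an integer power of two, one of the following cases applies.

- *$2m\le n$.* By (6) and $\mathcal E(n,\delta)$, $\mathsf{UCB}_*\ge\ell-\delta$. Since $\ell\ge r(\theta^*)$, Lemma A.2 gives $\ell\ge\Phi_*(\ell)\ge\Phi_*(x)-\Lambda\delta$. By (7), $\mathsf{UCB}_*>\mathsf{UCB}_j$.

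- *$m\ge n$ and $\rho_{*,m}>x$.* By (6) and (7), $\mathsf{UCB}_*\ge\Phi_*(x)>\mathsf{UCB}_j$.

- *$m\ge n$ and $\rho_{*,m}\le x$.* Let $k$ be the first index in $[n,m]$ with $\rho_{*,k}\le x$. Then $\rho_{*,k}\ge x-2\delta$. For $k=n$ this was shown above, and for $k>n$ it holds because one step moves the average by at most $1/n\le\delta$. By Lemma 4.1, Lemma A.2(i) and (7),
$$\rho_{*,2k}\ge\Phi_*(x)-2\Lambda\delta-\delta/16>\rho_{j,4n}+2\delta\ge\rho_{j,4n}+\epsilon_k+\epsilon_{2n}.$$
Since $\rho_{*,k}\le\rho_{j,2n}$, arm $j$ is overtaken.

By Step 1 the best arm is not overtaken, so $j$ is not chosen in any of these cases.

**Step 4: summing the tails.** Let $n_j$ be the final count of arm $j$. Let $n_0$ be the least number of the form $2^iB$ that is at least $B/\delta^2$. Step 3 and Theorem 4.3 give
$$\mathbb P(\mathcal G_{\rm all},\ n_j>4\cdot2^in_0)\le C4^{-i}\qquad(i\ge0).$$
If $4\cdot2^in_0>T$, the event is empty and the bound is trivial. Therefore
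$$\mathbb E[n_j]\le1+4n_0+\sum_{i\ge0}4\cdot2^in_0\cdot C4^{-i}\le CB/\Delta_j^2.$$
This proves the first bound. For the second, arms with $\Delta_j\le\sqrt{BK/T}$ contribute at most $\sqrt{BKT}$ in total. Each other arm contributes at most $CB\sqrt{T/(BK)}$. □

## C Proofs of the Lower Bounds

### C.1 A family of hard instances

We use the signed score $x=2y-1$ and the signed feedback $2X-1$. Let $\chi(u)=\sin(\pi u/2)$ for $|u|\le1$, and $\chi(u)=\operatorname{sign}(u)$ otherwise. Let $q(\theta)=\min\{1,4\theta\}$.

Fix $0<\nu\le\omega\le1/2$. Put $\Delta=\nu^2/2$ and $\psi(x)=\frac32\omega\chi(x/\omega)$. For $s\in\{-\Delta,0,\Delta\}$, define an avg-herding instance by
$$2F_s(\theta,y)-1=\psi(x)+\frac{\theta-1/2}8+\frac s8\,q(\theta)\,\chi(x/\nu),$$
with $\theta_1=\frac12+s$, $\theta_2=\frac12-s$, and $\theta_k=0$ for $k>2$. Let $\mathbb P_s$ be the law of the interaction.

These instances have the following properties.

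- $|2F_s-1|\le\frac34+\frac1{16}+\frac1{64}<\frac78$. So A3 holds with $\sigma=1/32$.
- The slope in $\theta$ is at least $(1-4\Delta)/16\ge1/32$.
- $\partial_yF_s=\frac32\chi'(x/\omega)+\frac{s\,q(\theta)}{8\nu}\chi'(x/\nu)$ is continuous. It lies in $[0,3]$, because $0\le\chi'(x/\nu)\le\chi'(x/\omega)\le\pi/2$.
- $\partial_yF_s$ is Lipschitz in $y$ with constant $\frac{\pi^2}2(\frac3{2\omega}+\frac1{16})$. This is less than $16$ when $\omega=1/2$.

For an integer $N$, let $E_N$ be the event that all but at most $N$ plays of arm 1 display $x\le-\nu$, and all but at most $N$ plays of arm 2 display $x\ge\nu$.

**Lemma C.1.** *For some $s\in\{-\Delta,\Delta\}$,*
$$\mathbb E_s[R(T)]\ge\Delta T(1-2\Delta)^{2N}\,\mathbb P_0(E_N).$$

*Proof.* The feedback law does not depend on $s$ for arm 1 at $x\le-\nu$, for arm 2 at $x\ge\nu$, or for any other arm.

In the remaining displayed rounds, each outcome has probability at least $1/8$ under $\mathbb P_0$, and this probability changes by at most $\Delta/8$. In the remaining hidden rounds, it equals $1/2$ and changes by $\Delta$. So $d\mathbb P_{\pm\Delta}/d\mathbb P_0\ge(1-2\Delta)^{2N}$ on $E_N$.

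In every round, the regrets under $s=\Delta$ and $s=-\Delta$ sum to at least $2\Delta$. Averaging the two instances proves the claim. □

To bound $\mathbb P_0(E_N)$, we generate feedback from independent stacks of uniform variables. Each round is assigned to a stack before its feedback is drawn, and it uses the next variable in that stack. The feedback is positive if this variable is at most the conditional probability of positive feedback.

We will exhibit an event on the stacks of arm 2 that forces its half of $E_N$ for every algorithm. Since $\psi$ is odd, the mirror argument applies to arm 1 with independent stacks. The two probabilities then multiply.

### C.2 Proof of Theorem 5.1

Take $\nu=\omega=1/2$, so that $\Delta=1/8$, and take $N=B+1$. The first play of arm 2 and its interventions use one stack. Its other plays use a second stack.

With probability $8^{-(B+1)}$, the first $B+1$ variables of the first stack are at most $1/8$. All the corresponding feedback is then positive.

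In the second stack, the running fraction of variables above $7/8$ is a reverse martingale with mean $1/8$. By Doob's inequality, it never exceeds $1/4$ with probability at least $1/2$.

Suppose both events hold. At any score $y\ge3/4$, positive feedback has probability $7/8$. By induction, the average of arm 2 is at least $3/4$ after every play. Hence $\mathbb P_0(E_N)\ge\frac14\,8^{-2(B+1)}$. Lemma C.1 gives regret at least $\frac T{32}(3/32)^{2(B+1)}$, and $(32/3)^2<e^5$. □

### C.3 Proof of Corollary 5.2

The class contains $F(\theta,y)=\theta$ with all qualities at most $3/4$. Interventions have no effect on these instances. Every algorithm has regret at least $c\sqrt{KT}$ on one of them, by the Bernoulli construction in [3, Theorem 5.1]. Together with Theorem 5.1 above, this proves the lower bound.

If $B\ge C_0\ln T$, apply Theorem 4.5 with budget $\lceil C_0\ln T\rceil$. Otherwise let $T'=\lfloor e^{B/C_0}\rfloor\le T$. If $T'<K$, then $\sqrt Ke^{-B/(2C_0)}\ge1$, and the trivial bound $T$ suffices.

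If $T'\ge K$, run Anchor-UCB for $T'$ rounds. Then pick one of those rounds uniformly at random, and play its arm for the remaining time without intervening. The expected regret is
$$\frac T{T'}\,\mathbb E[R(T')]\le CT\sqrt{BK/T'}\le C\sqrt K\,Te^{-B/(4C_0)}.\qquad\square$$

### C.4 Proof of Theorem 5.3

Increasing the budget only helps the algorithm, so we may assume that $B$ exceeds a large absolute constant. Take $\nu=B^{-1/2}$. Take $\omega=1/2$ for (i), and $\omega=\nu$ for (ii). In both cases, under $\mathbb P_0$, the signed feedback of arm 2 has conditional mean

- at least $-\frac32\nu$ in every permitted intervention;
- at least $0$ when $x\ge0$ is displayed;
- at least $\frac32\nu$ when $x\ge\nu$ is displayed, since $\chi(u)\ge u$ on $[0,1]$.

Let $Y_n$ be the sum of its first $n$ signed feedback values, so that its true signed score is $Y_n/n$. We use four stacks.

*The first play.* Its variable is at most $1/8$ with probability $1/8$, and the feedback is then positive.

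*The next $B$ plays.* While $Y_n\ge0$, their feedback dominates independent $\pm1$ steps of mean $-\frac32\nu$. We claim that this comparison walk stays non-negative and ends at $8\sqrt B$ or higher with probability at least $c/\sqrt B$.

For a fair walk $S$ and an integer $a\ge0$, reflection gives
$$\mathbb P\Big(\min_{i\le B}S_i\ge0,\ S_B\ge a\Big)=\mathbb P(a\le S_B\le a+1).$$
Take $a=\lceil8\sqrt B\rceil$ and subtract the same identity at $2a$. By the local limit theorem, the fair walk stays non-negative and ends in $[a,2a)$ with probability at least $c/\sqrt B$. On this event, the likelihood ratio of the comparison walk is
$$(1-\tfrac94\nu^2)^{(B-S_B)/2}(1-\tfrac32\nu)^{S_B}\ge c.$$
This proves the claim.

*Later interventions.* There are at most $B$ of them, and they dominate independent steps of mean $-\frac32\nu$. By Kolmogorov's inequality, the first $B$ partial sums of these steps are all at least $-\frac72\sqrt B$ with probability at least $3/4$.

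*Later ordinary plays.* While $Y_n\ge\nu n$, they dominate independent steps of mean $\frac32\nu$. Let $V_k$ be the partial sums of these steps. By Hoeffding's lemma, $e^{-\nu(V_k-\nu k)}$ is a supermartingale. By Ville's inequality, $V_k\ge\nu k-\sqrt B$ for all $k$ with probability at least $1-e^{-1}$.

The four events are independent, so they all hold with probability at least $c/\sqrt B$. Suppose they do. At any count $n\ge B+1$, let $k$ be the number of later ordinary plays so far, so that $n\le3B+k$. By induction on $n$,
$$Y_n\ge8\sqrt B-\tfrac72\sqrt B-\sqrt B+\nu k\ge\nu(3B+k)\ge\nu n.$$
Thus $\mathbb P_0(E_{2B+1})\ge c/B$. Here $\Delta=1/(2B)$ and $(1-1/B)^{4B+2}\ge c$. Lemma C.1 gives regret at least $cT/B^2$. □

### C.5 Proof of Proposition 5.4

Let $H=B+1+\mu\ln(1+T/\mu)$ and $\Delta=1/(10\sqrt H)$. Compare the qualities $(\frac12+\Delta,\frac12-\Delta,0,\dots,0)$ with the instance in which the first two are exchanged.

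A hidden play of arm 1 or 2 contributes KL divergence at most $4\Delta^2/(\frac14-\Delta^2)\le22\Delta^2$. By joint convexity, a displayed play at count $n$ contributes at most $\mu/(\mu+n)$ times as much, whatever the score. Also $\sum_{n=0}^{T-1}\mu/(\mu+n)\le1+\mu\ln(1+T/\mu)$.

By the chain rule, the total divergence is at most $44H\Delta^2<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Along every history the two regrets sum to at least $2\Delta T$, so the two expected regrets sum to at least $\Delta T$. One of them is therefore at least $T/(20\sqrt H)$. □
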